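# Counting the Simplex Pivots on the Random Assignment Problem

Claude

*Autonomous unpublished manuscript*

This paper determines the average number of pivots made by the parametric (shadow vertex) primal simplex method with alternating path bases on the $n\times n$ assignment problem. The costs are independent and identically distributed, and the method starts at the optimal basis of an independent copy of the cost matrix. For normal costs the expected number of pivots is asymptotic to $\sqrt{2\pi}\,\Gamma(5/4)\,n^{5/4}\sqrt{\ln n}$, and the expected number of nondegenerate pivots to $\sqrt{\pi/2}\,\Gamma(3/4)\,n^{3/4}\sqrt{\ln n}$. The second formula also gives the asymptotic expected size of a random planar shadow of the assignment polytope. For uniform costs, and a class of other bounded costs, the two counts are $n^{5/4}$ and $n^{3/4}$ up to logarithmic factors.

---

PIVOTS that leave the solution unchanged make up most of the steps observed when the simplex method is applied to the assignment problem

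$$\text{(AP)}\qquad \text{Min } \sum_i\sum_j c_{ij}x_{ij}$$

subject to

$$\sum_i x_{ij}=1,\qquad \sum_j x_{ij}=1,\qquad x_{ij}\ge 0,\qquad i,j=1,\dots,n. \tag{1}$$

The alternating path (A-P) bases of Barr, Glover and Klingman [2], which are Cunningham's strongly feasible bases [8] for this problem, prevent cycling but do not make these pivots rare. Hung and Rom [12] cite experiments in which over nine pivots in ten were degenerate. Their relaxation algorithm avoids such pivots by building the optimal A-P basis as a shortest path tree, and they compared it with a primal code on random matrices. Behind that comparison lie two questions. How many pivots does a primal method make on a random matrix, and how many of them change the assignment?

Worst-case analysis gives $O(n^2)$ pivots for Akgül's primal algorithm [1]. Black, Kafer and Sanità [4] treat degenerate pivots on general 0-1 polytopes. The probabilistic analyses of Borgwardt [5] and of Spielman and Teng [17] use the parametric rule of Gass and Saaty [11], but they randomize the constraints, which removes both the network structure and the degeneracy.

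For a fixed polytope, Dadush and Hähnle [9] obtain polynomial bounds for a randomized parametric rule under total unimodularity. Black and Criado [3] estimate random shadows by comparing perimeter with edge length, an idea used by Kelner and Spielman [13]. The edges of the polytope (1) have lengths from $2$ to about $\sqrt{2n}$. That comparison therefore leaves a factor of order $\sqrt n$ undecided, and it does not see degenerate pivots.

We answer both questions for the parametric rule, started at the optimal basis of an independent copy of the cost matrix. Let $N$ be the number of pivots and $M$ the number that are nondegenerate. For independent normal costs, Theorem 2 gives

$$EN\sim (2.272\ldots)\,n^{5/4}\sqrt{\ln n},\qquad EM\sim(1.535\ldots)\,n^{3/4}\sqrt{\ln n}.$$

Thus $EM/EN\sim(0.675\ldots)/\sqrt n$. Theorem 3 gives the same two exponents for uniform costs. The reason is that a typical pivot cycle has about $\sqrt n$ arcs, so its cost changes $n^{1/4}$ times as fast as the cost of one arc. Only about $n^{3/2}$ of the $n^2$ possible entering arcs would change the assignment.

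## I. BASIS STRUCTURE OF THE RANDOM ASSIGNMENT PROBLEM

Take column $n$ as the root. An A-P basis is a spanning tree of the bipartite network in which the root has one arc and every other column has two. Regard each nonroot column as an edge joining its two rows. A basis is then a tree $T$ on the rows, with edges labeled $1,\dots,n-1$, together with the row $\rho$ adjacent to the root. Its assignment gives the root to $\rho$ and every other column to its endpoint farther from $\rho$. Distance in $T$ is denoted by $d$.

Change the column sums in (1) to $1+\epsilon$ for $j<n$ and $1-(n-1)\epsilon$ for the root, where $0<\epsilon<1/n$. A feasible solution now needs at least two positive arcs in each nonroot column and one in the root, so every feasible basis is an A-P basis. Conversely, in an A-P basis, an edge with $s$ rows on its far side carries the positive flows $s\epsilon$ and $1-(s-1)\epsilon$ on its two arcs. Hence the A-P bases are the vertices of a simple polytope, and pivots are its edges. A pivot is *degenerate* if it preserves the assignment.

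REMARK 1. *Let $(k,j)$ be the entering arc. If $j$ is the root, the pivot is nondegenerate. Otherwise, let $k=a_0,a_1,\dots,a_\ell$ be the path of $T$ whose last edge is $j$. Then $\ell\ge2$, the pivot cycle has $2\ell$ arcs, and the pivot is nondegenerate exactly when $j$ lies on the path from $k$ to $\rho$.*

Indeed, the leaving arc must lie in column $j$ and on the cycle, so for $j<n$ it is $(a_{\ell-1},j)$. If $\rho$ is on the same side of $j$ as $k$, every edge keeps its far endpoint. Otherwise column $j$ passes from $a_{\ell-1}$ to $k$.

For a cost matrix $z$, the dual variables of a basis satisfy $u_i+v_j=z_{ij}$ on its arcs. The basis is optimal if $u_i+v_j\le z_{ij}$ on all arcs. The vector $u$ is determined up to a common shift, which we choose as convenient.

Suppose the $z_{ij}$ are independent with a common density $f$ having Lipschitz constant $\Lambda$. The optimal basis is then almost surely unique. Put

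$$\bar F(x)=\int_x^\infty f,\qquad H=-\ln\bar F,\qquad h=f/\bar F,$$

with $h=0$ where $\bar F=0$. Since $f(y)\ge f(x)-\Lambda(y-x)$ for $y\ge x$,

$$f(x)^2\le 2\Lambda\bar F(x). \tag{2}$$

Given $u$, write $h_a(v)=h(u_a+v)$ and $G(v)=\prod_a\bar F(u_a+v)$, and define

$$q_a=\int h_aG\,dv,\qquad w_{ab}=\int h_ah_bG\,dv,\qquad w_{abk}=\int h_ah_bh_kG\,dv.$$

We allow $a=b$ in $w_{ab}$. The number $q_a$ is the probability that row $a$ minimizes cost minus $u_a$ in a fresh column, so $\sum q_a=1$.

The tree $T$ records the optimal assignments of the first $n-1$ columns with one row deleted. These were studied by Nair, Prabhakar and Sharma [16], and the tree appears in [7, 10]. The change of variables below follows the method of Mordant [15] and of [10]. For exponential costs, the counterpart of part (a) is the independence of increments proved in [16].

THEOREM 1. *Let the $z_{ij}$ be independent with a common Lipschitz density. The optimal A-P basis has the following law.*

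*a. The vector $q=q(u)$ is uniform on the probability simplex.*

*b. Given $u$, the tree $T$ has probability proportional to $\prod_{\{a,b\}\in T}w_{ab}$. Given $u$ and $T$, the variables $v_j$, $j<n$, and the pair $(\rho,v_n)$ are independent. For an edge $j=\{a,b\}$ the density of $v_j$ is $h_ah_bG/w_{ab}$, and $(\rho,v_n)$ has density $h_\rho G$.*

*Proof.* Set $u_1=0$ and fix a labeled tree. Its $2n-2$ arc costs are related to $(u_2,\dots,u_n,v_1,\dots,v_{n-1})$ by a linear map of determinant $\pm1$. The tree is optimal exactly when the dual constraints hold in the nonroot columns, because the root can then be attached to the row minimizing $z_{in}-u_i$. Integrating out the nonbasic costs gives the density

$$\prod_{j=\{a,b\}\in T}h_a(v_j)h_b(v_j)G(v_j).$$

The root column is independent of these variables. This proves (b).

Integrating over $v$ and summing over trees and labelings shows that $u$ has density $(n-1)!\sum_T\prod_{T} w_{ab}$. The map $q$ is continuously differentiable and invariant under common shifts, and $\partial q_a/\partial u_b=-w_{ab}$ for $b\ne a$. By the matrix-tree theorem, the density of $u$ is therefore

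$$(n-1)!\,\det\frac{\partial(q_2,\dots,q_n)}{\partial(u_2,\dots,u_n)}.$$

It is positive exactly where the pairs with $w_{ab}>0$ form a connected graph.

The map $q$ is injective on that set. To see this, move from such a $u$ along a nonconstant direction $y$, and let $A$ be the set of rows maximizing $y$. The derivative of $\sum_{a\in A}q_a$ is $\sum_{a\in A,\,b\notin A}w_{ab}(y_a-y_b)$, which is always nonnegative and initially positive. Thus $q$ has density $(n-1)!$ on a subset of the simplex. The whole simplex has volume $1/(n-1)!$, which proves (a). ∎

For fixed $u$, put

$$W_a=\sum_bw_{ab},\qquad W=\sum_aW_a,\qquad P(a,b)=w_{ab}/W_a,\qquad p_a=W_a/W.$$

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$. It is reversible with stationary law $p$. Since $(w_{ab})$ is a Gram matrix, the eigenvalues of $P$ satisfy $1=\nu_1>\nu_2\ge\dots\ge\nu_n\ge0$. Put $\Theta=\prod_{i\ge2}(1-\nu_i)$.

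LEMMA 1. *Let $\gamma=(a_0,\dots,a_\ell)$ be a sequence of distinct rows. Write $P(\gamma)=\prod_m P(a_{m-1},a_m)$ and $p(\gamma)=\sum_m p_{a_m}$. Given $u$,*

$$(1-\nu_2)\,\frac{P(\gamma)p(\gamma)}{p_{a_\ell}}\le\Pr(\gamma\text{ is a path of }T)\le\frac1\Theta\,\frac{P(\gamma)p(\gamma)}{p_{a_\ell}}.$$

*Proof.* Let $P_{-\gamma}$ be $P$ with the indices in $\gamma$ deleted. By the matrix-tree theorem the probability equals

$$P(\gamma)\det(I-P_{-\gamma})/\det(I-P_{-a_\ell}).$$

The same theorem shows that $\det(I-P_{-b})$ is proportional to $W_b$. These determinants sum to $\Theta$, so the denominator is $p_{a_\ell}\Theta$.

As a quadratic form, the symmetrization of $P$ lies between $\sqrt p\sqrt p^{\,\top}$ and $\nu_2I+(1-\nu_2)\sqrt p\sqrt p^{\,\top}$. Hence the largest eigenvalue $\nu_1'$ of $P_{-\gamma}$ satisfies

$$(1-\nu_2)p(\gamma)\le1-\nu_1'\le p(\gamma).$$

By interlacing, its other eigenvalues satisfy $0\le\nu_i'\le\nu_i$. They contribute a factor between $\Theta$ and $1$ to the numerator. If $\gamma$ contains every row, the determinant in the numerator is $1=p(\gamma)$ and the bounds again hold. ∎

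Let $\tau$ be the first time at which the chain revisits a row.

LEMMA 2. *Suppose $|R|\ge\alpha n$ and $P(a,b)\ge\alpha/n$ for every row $a$ and every $b\in R$. Then, from any starting row,*

$$\Pr(\tau>2m)\le2\exp(-\alpha^3m^2/8n).$$

*Proof.* We may assume $m\le n$. Each step enters $R$ with conditional probability at least $\alpha^2$. Except with probability $e^{-\alpha^2m/8}$, at least $\alpha^2m/2$ of the first $m$ steps do so. If these rows are distinct, each of the next $m$ steps hits one of them with conditional probability at least $\alpha^3m/2n$. ∎

## II. THE PARAMETRIC ALGORITHM

### 1. Parametric Problem

Let the costs $c_{ij}$ be independent with density $g$, which is either standard normal or of bounded variation with support in $[0,1]$. Let $c'$ be an independent copy of $c$. The algorithm follows the optimal A-P basis of

$$z=c'+\lambda c$$

as $\lambda$ increases from $0$ to $\infty$. For $0<\lambda\le1$, the entries of $z$ have a density $f$ with Lipschitz constant $\Lambda\le C/\lambda$. Here and below, $C$ denotes a positive constant depending only on $g$, whose value may change.

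The cost matrices for which a given basis is optimal form a cone, and adjacent cones differ by one pivot. Almost surely the ray $z$ meets no face of codimension two, so the algorithm encounters no ties.

### 2. Algorithm

**Step 0. Initialization.** Take the optimal A-P basis for $c'$. It does not depend on the input and may be prepared in advance. This work is not counted.

**Step 1. Entering arc.** If no arc has negative reduced cost for $c$, stop. Otherwise, among those arcs, choose the one minimizing its reduced cost for $c'$ divided by the absolute value of its reduced cost for $c$. This ratio is the new value of $\lambda$.

**Step 2. Pivot.** Add that arc, delete the other arc of its column on the resulting cycle, and return to Step 1.

Every step is an ordinary primal simplex pivot for AP.

### 3. Example

Let

$$z=\begin{pmatrix}0&1-\lambda&0\\0&0&1+\lambda\\3-\lambda&0&3\end{pmatrix}.$$

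The root is Column 3, and $\rho=1$ throughout.

| Range of $\lambda$ | Edge 1 | Edge 2 | Rows assigned to Columns 1, 2, 3 |
|---|---|---|---|
| 0 to 1 | {1,2} | {2,3} | 2, 3, 1 |
| 1 to 2 | {1,2} | {1,3} | 2, 3, 1 |
| 2 to 3 | {2,3} | {1,3} | 2, 3, 1 |
| above 3 | {2,3} | {1,2} | 3, 2, 1 |

The entering arcs are $(1,2)$, $(3,1)$ and $(2,2)$. Thus $N=3$ and $M=1$.

### 4. Counting the Pivots

For fixed $\lambda$, let $B$ be the optimal basis for $z$, with dual variables $u,v$. For a nonbasic arc $(k,j)$, replace $c_{kj}$ by a fresh sample from its conditional law given $z_{kj}=u_k+v_j$. Let $r_{kj}$ be the resulting reduced cost of $(k,j)$ in $B$ with respect to $c$. It is the alternating sum of the $c$-values around the pivot cycle. The next formula is an elementary case of the Kac–Rice formula.

LEMMA 3. *We have*

$$EN=\int_0^1E\sum_{(k,j)\notin B}h(u_k+v_j)\,|r_{kj}|\,d\lambda. \tag{3}$$

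*The same formula gives $EM$ when the sum is restricted to arcs whose pivot is nondegenerate. Moreover, for fixed $\lambda$ and any event $\mathcal A$,*

$$E\Big[1_{\mathcal A}\sum_{(k,j)\notin B}h(u_k+v_j)\Big]\le n^2\sqrt{2\Lambda\Pr(\mathcal A)}. \tag{4}$$

*Proof.* Fix a basis and a nonbasic arc $(k,j)$, and condition on all data except $c'_{kj}$. For this basis, $\theta=u_k+v_j$ is an affine function of $\lambda$. The arc is tight when $c'_{kj}=\theta-\lambda c_{kj}$. The absolute slope of the right side is the absolute reduced cost $|r|$ for $c$.

Change variables from $c'_{kj}$ to $\lambda$. The probability of crossing the corresponding facet with $0<\lambda<1$ is

$$\int_0^1E\big[g(\theta-\lambda c_{kj})\,|r|;\ \text{all other dual constraints hold}\big]\,d\lambda.$$

Now $g(\theta-\lambda y)g(y)$ is $f(\theta)$ times the conditional density of $c_{kj}$ given $z_{kj}=\theta$. Also $f(\theta)=h(\theta)\bar F(\theta)$, and $\bar F(\theta)$ is the conditional probability that the omitted constraint holds. The integrand is therefore the expectation of $h(\theta)|r_{kj}|$ on the event that the fixed basis is optimal.

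Summing over bases and arcs counts each crossing twice, once from each side. Interchanging $c$ and $c'$ shows that the crossings with $\lambda>1$ have the same mean as those with $\lambda<1$. This proves (3). Degeneracy does not depend on the direction of a pivot, so the formula for $EM$ follows too.

For (4), fix all entries of $z$ except $z_{kj}$. An optimal basis omitting $(k,j)$ stays optimal when that entry increases. By uniqueness, there is almost surely at most one such basis. Thus the arc is nonbasic exactly above a fixed threshold $\theta$, and then $u_k+v_j=\theta$. By (2), the second moment of the corresponding term is at most $\sup f^2/\bar F\le2\Lambda$. Apply the Cauchy–Schwarz inequality. ∎

## III. THE EXPECTED NUMBER OF PIVOTS

We may confine attention to vectors $u$ for which

$$\begin{gathered}n^{-12}\le q_a\le\frac{20\ln n}{n}\ \text{ for all }a,\qquad \Big|n\sum_a q_a^2-2\Big|\le n^{-1/5},\\ \#\{a:q_a<1/(n\ln^2n)\}\le 2n/\ln^2n.\end{gathered} \tag{5}$$

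Indeed, by Theorem 1(a), these conditions fail with probability $O(n^{-10})$. The first follows from $\Pr(q_a>x)=(1-x)^{n-1}$. For the others, represent $q$ by independent exponential variables divided by their sum. An average of $n$ independent variables with bounded fortieth moments deviates from its mean by $n^{-1/4}$ with probability $O(n^{-10})$.

Below, (4) will dispose of the exceptional event. All estimates are for large $n$ and are uniform over $u$ satisfying (5).

Shift $u$ so that $S(v)=-\ln G(v)=\sum_aH(u_a+v)$ has $S(0)=1$. Integrating over $v<0$ in the definition of $q_a$ gives

$$H(u_a)\le e\,q_a. \tag{6}$$

### 1. Normal Costs

Let $g$ be standard normal, and let the cycle of $(k,j)$ have $2\ell_{kj}$ arcs. Given $z$, each entry of $c$ is normal with mean proportional to its $z$-value and variance $1/(1+\lambda^2)$. The alternating sum of $z$ around a tight cycle is zero. Hence $r_{kj}$ is centered normal with variance $2\ell_{kj}/(1+\lambda^2)$.

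Rescale $z$ to have unit variance. Since $\int_0^1d\lambda/(1+\lambda^2)=\pi/4$, formula (3) becomes

$$EN=\frac{\sqrt\pi}{2}\,E\sum_{(k,j)\notin B}h(u_k+v_j)\sqrt{\ell_{kj}}, \tag{7}$$

where now $z$ is standard normal. The restricted sum gives $EM$. By (4), failure of (5) contributes $o(1)$.

To evaluate (7) we establish the following:

a. The matrix $(w_{ab})$ is close to a matrix of rank one.

b. Distances in $T$, divided by $\sqrt n$, have an explicit limit law.

For matrices of rank exactly one, (b) is the birthday law of Camarri and Pitman [6].

Put $\beta=\sqrt{2\ln n}$. Call row $a$ *regular* if $q_a\ge1/(n\ln^2n)$.

LEMMA 4. *Under (5), $W\sim\beta$. The ratios*

$$\frac{p_a}{q_a},\qquad\frac{P(a,b)}{p_b},\qquad\frac{w_{abk}}{2\beta\,w_{ab}\,p_k}$$

*lie between $1/C$ and $C$, and tend to $1$ uniformly when the rows involved are regular.*

*Proof.* We use standard facts about the normal hazard. It is increasing, $(\ln h)'(x)=h(x)-x$, and $-1<(\ln h)''<0$. Both $\ln h(x)$ and $\ln H(x)$ are asymptotic to $-x^2/2$ as $x\to-\infty$.

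By (5) and (6), every $u_a\le-(1-o(1))\beta$. The row $b$ with largest $u_b$ has $H(u_b)\ge1/n$, so $u_b\sim-\beta$. Comparing row $a$ with row $b$ alone gives $q_a\le\exp(-(u_b-u_a)^2/4)$. Hence every $u_a\ge-6\beta$.

Put

$$\mu_a=h(u_a)/\beta,\qquad s_a=(h(u_a)-u_a)/\beta,\qquad \psi_a(t)=h(u_a+t/\beta)/h(u_a).$$

Then $1/2\le s_a\le7$, and

$$e^{s_at-t^2/2\beta^2}\le\psi_a(t)\le e^{s_at},\qquad S(t/\beta)=\sum_a\mu_a\int_{-\infty}^t\psi_a. \tag{8}$$

Taking $t=0$ gives $1/2\le\sum\mu_a\le C$. Each $\psi_a$ is increasing, so beyond a fixed value of $t$ the derivative of $S(t/\beta)$ is at least $22$. Thus $G(t/\beta)\le Ce^{-22t}$ for $t\ge0$.

For $m=1,2,3$, consider

$$J(a_1,\dots,a_m)=\int\psi_{a_1}(t)\cdots\psi_{a_m}(t)\,G(t/\beta)\,dt.$$

The integrand is at most $Ce^{-|t|/2}$ and is bounded below on $[-1,0]$. Hence $1/C\le J\le C$. By definition,

$$q_a=\mu_aJ(a),\qquad w_{ab}=\beta\mu_a\mu_bJ(a,b),\qquad w_{abk}=\beta^2\mu_a\mu_b\mu_kJ(a,b,k). \tag{9}$$

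For a regular row, (9) gives $h(u_a)=n^{-1+o(1)}$. Therefore $s_a\to1$ and $\psi_a(t)\to e^t$. The irregular rows have total $\mu$-weight $O(1/\ln^2n)$. It follows from (8) that $\sum\mu_a\to1$ and $S(t/\beta)\to e^t$. For regular rows, dominated convergence now gives

$$J(a_1,\dots,a_m)\to\int e^{mt}e^{-e^t}dt=(m-1)!.$$

Substitution in (9) proves all the assertions. ∎

In particular, $\sum p_a^2\sim2/n$ and $\max p_a=O(\ln n/n)$, and the irregular rows have total $p$-weight $O(1/\ln^2n)$. The trace of $P$ tends to $1$. Since its eigenvalues are nonnegative, $\nu_2\to0$ and $\Theta\to1$, so the two bounds of Lemma 1 agree asymptotically.

The rows with $q_b\ge1/2n$ have total $q$-weight at least $1/2$. By (5) and Cauchy–Schwarz, they number at least $n/12$. Thus Lemma 2 applies with a constant $\alpha$.

LEMMA 5. *Assume (5). Fix a row $b$, choose $k$ with law $p$ independently of $T$, and put $D=d(b,k)$. For each fixed $s>0$, uniformly in $b$,*

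$$ED^s\sim\Gamma(1+s/2)\,n^{s/2}.$$

*Proof.* Start the chain at $b$, and put

$$Y_\ell=\sum_{m\le\ell}p_{X_m},\qquad Y'_\ell=\sum_{m\le\ell}P(X_\ell,X_m).$$

Lemma 1 and the definition of $\tau$ give, uniformly in $\ell$,

$$\Pr(D=\ell)=(1+o(1))E[Y_\ell;\tau>\ell],\qquad \Pr(\tau=\ell+1)=E[Y'_\ell;\tau>\ell]. \tag{10}$$

Since $Y_\ell\le CY'_\ell$, Lemma 2 shows that every power of $D/\sqrt n$ is uniformly integrable.

Let $\eta=\sum_{a,a'}p_ap_{a'}|P(a,a')-p_{a'}|$. Regular pairs contribute $o(1/n)$, and the other pairs contribute $O(\max p_a/\ln^2n)$. Hence $\eta=o(1/n)$.

Let $\ell=O(\sqrt n)$. For $0<m<\ell$, the joint law of $(X_\ell,X_m)$ is at most $C\,p\times p$. Therefore

$$E|Y'_\ell-Y_\ell|\le C\ell\eta+C\max p_a=o(n^{-1/2}).$$

For $m\ge2$, the conditional mean of $p_{X_m}$ given $X_{m-1}$ differs from $\sum p_a^2$ by at most $C\eta$ in expected absolute value. The martingale part of $Y_\ell$ has standard deviation at most $\sqrt\ell\max p_a$. Thus $E|Y_\ell-2\ell/n|=o(n^{-1/2})$.

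The second identity in (10) now reads

$$\Pr(\tau>\ell+1)=(1-2\ell/n)\Pr(\tau>\ell)+o(n^{-1/2}).$$

Iteration gives $\Pr(\tau>\ell)=e^{-\ell^2/n}+o(1)$. The first identity then gives

$$\Pr(D=\ell)=(2\ell/n)e^{-\ell^2/n}+o(n^{-1/2}).$$

Hence $D^2/n$ converges to a mean-one exponential variable, and the moments converge. ∎

We can now evaluate (7), conditionally on $u$. The root column contributes at most $W\sqrt n=O(\beta\sqrt n)$, which is negligible for both counts. For an edge $j=\{a,b\}$, Theorem 1(b) allows us to replace $h(u_k+v_j)$ by its conditional mean $w_{abk}/w_{ab}$.

We claim that this mean may in turn be replaced by $2\beta p_k$, and the law $q$ of $\rho$ by $p$. By Lemma 4, the relative error is $o(1)$ in terms involving only regular rows, and the other terms change by bounded factors. It remains to show that those other terms are negligible.

Summing Lemma 1 over paths and using Lemma 2 shows that $T$ has diameter at most $\Delta=C\sqrt{n\ln n}$, except with probability $n^{-10}$. The exceptional trees can be ignored, since each sum is at most $C\beta n^{3/2}$.

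*All pivots.* By Lemma 1, $\Pr(\{a,b\}\in T)\le C(p_a+p_b)$. By (5), the expected number of edges with an irregular endpoint is therefore $O(n/\ln^2n)$. The terms in which $a$, $b$ or $k$ is irregular contribute

$$O(\beta n\sqrt\Delta/\ln^2n)=o(\beta n^{5/4}).$$

*Nondegenerate pivots.* By Remark 1, only edges on the path from $k$ to $\rho$ occur. When $k$ and $\rho$ are independent with law $p$, Lemmas 1 and 4 bound the law of this path by $C$ times the law of $(X_0,\dots,X_{\tau-1})$ for the stationary chain. On the event that its length is at most $\Delta$, the path therefore has $O(\Delta/\ln^2n)$ irregular rows in expectation. These rows, together with irregular choices of $k$ or $\rho$, contribute

$$O(\beta\Delta^{3/2}/\ln^2n)=o(\beta n^{3/4}).$$

This proves the claim.

For fixed $k$, index the edges by their endpoints $b$ farther from $k$. Then $\ell_{kj}=d(k,b)$. Adding the terms with $d(k,b)=1$, which correspond to basic arcs, changes the two sums by $O(\beta n)$ and $O(\beta)$ respectively. By Lemma 5, the full sum in (7) has mean asymptotic to

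$$2\beta\sum_bE\sum_kp_k\sqrt{d(k,b)}\sim2\beta\,\Gamma(5/4)\,n^{5/4}.$$

The restricted sum has mean asymptotic to

$$2\beta\,E\sum_{k,\rho}p_kp_\rho\sum_{\ell=1}^{d(k,\rho)}\sqrt\ell\sim\tfrac43\beta\,\Gamma(7/4)\,n^{3/4}=\beta\,\Gamma(3/4)\,n^{3/4}.$$

Finally, $c'$ and $c$ span a uniformly random plane. The projection of (1) onto it has one vertex for each change of optimal assignment as the objective travels through $c',c,-c',-c,c'$. The four segments have the same law. We have proved the following.

THEOREM 2. *If the entries of $c$ and $c'$ are independent standard normal variables, then*

$$EN\sim\sqrt{2\pi}\,\Gamma(5/4)\,n^{5/4}\sqrt{\ln n},\qquad EM\sim\sqrt{\pi/2}\,\Gamma(3/4)\,n^{3/4}\sqrt{\ln n}.$$

*The projection of the assignment polytope onto a uniformly random plane has an expected number of vertices equal to*

$$4EM\sim2\sqrt{2\pi}\,\Gamma(3/4)\,n^{3/4}\sqrt{\ln n}.$$

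### 2. Uniform and Other Bounded Costs

Now let $g$ be supported in $[0,1]$, have bounded variation, and have a positive right limit at $0$. Write $x\preceq y$ when $x\le(\ln n)^Cy$, uniformly in $\lambda$.

We have $|r_{kj}|\le n$ and $\Lambda\le C/\lambda$. By (4), the range $\lambda<n^{-8}$ contributes $o(1)$ to (3). So does any family of events of probability $O(n^{-10})$. We may thus assume $n^{-8}\le\lambda\le1$ and (5).

**The chain.** On a fixed interval $[0,x_0]$, the functions $f(x)$ and $h(x)$ are within constant factors of $\min(1,x/\lambda)$, and $H(x)$ is within constant factors of $x\min(1,x/\lambda)$. Put

$$\delta=\max\big(1/n,\sqrt{\lambda/n}\big).$$

Then $H(\delta)$ is of order $1/n$ and $h(\delta)$ is of order $1/(n\delta)$.

By (6), every $u_a\preceq\delta$. Let $R=\{b:H(u_b)\ge1/2n\}$. These rows supply at least half of $S(0)$, so $|R|\succeq n$. Each of them has $u_b\ge\delta/C$ and $q_b\ge1/(2en)$. Consequently,

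$$\begin{aligned}h_a(v)&\preceq 1/(n\delta)&&\text{for all }a,\text{ if }v\preceq\delta,\\ h_b(v)&\ge 1/(Cn\delta)&&\text{for }b\in R,\text{ if }0\le v\preceq\delta.\end{aligned} \tag{11}$$

By (2), both $h_aG$ and $h_ah_bG$ are at most $(C/\lambda)\exp(-(|R|-2)H(v))$ for $v\ge0$. Each is supported in an interval of length at most $2$. Thus, for every fixed $K\ge2$, there is a cutoff $V_K\preceq\delta$ such that

$$\int_{V_K}^\infty(h_a+h_ah_b)G\,dv\le\exp(-\ln^Kn)\quad\text{for all }a,b. \tag{12}$$

We next show that $\int_0^{V_2}h_aG\succeq q_a$. The part of $q_a$ beyond $V_2$ is negligible by (5) and (12). The part below $0$ is at most $H(u_a)\preceq\delta h(u_a)$. By (11), $S'\preceq1/\delta$ on $[0,V_2]$, so $G\ge e^{-2}$ on an initial subinterval of length $\succeq\delta$. There $h_a\ge h(u_a)/C$. The part below $0$ is therefore $\preceq\int_0^{V_2}h_aG$, as required.

Together with (11) and (12), this gives

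$$w_{ab}\preceq\frac{q_a}{n\delta}\ \text{ for all }b,\qquad\int_0^{V_2}h_ah_bG\,dv\succeq\frac{q_a}{n\delta}\ \text{ for }b\in R. \tag{13}$$

It follows that $q_a/\delta\preceq W_a\preceq q_a/\delta$ and $q_a\preceq p_a\preceq q_a$. Also $P(a,b)\preceq1/n$ for all $b$, and $P(a,b)\succeq1/n$ for $b\in R$.

Thus the rows of $P$ share a common part of mass $\succeq1$, which gives $1-\nu_2\succeq1$. Since $\operatorname{tr}P\preceq1$,

$$\ln(1/\Theta)\le\frac{\operatorname{tr}P}{1-\nu_2}\preceq1.$$

**Upper bounds.** Mark each step $(a,b)$ of the chain with a triple $(v,y,y')$. Here $v$ has density $h_ah_bG/w_{ab}$. Given $v$, the variables $y,y'$ are independent $c$-values conditioned on the $z$-values $u_a+v$ and $u_b+v$. By Theorem 1, this is also the law of the data on an edge of $T$. The stationary marked chain is reversible, with reversal interchanging $y$ and $y'$.

By Lemma 1, the expected number of marked paths of $T$ with a given length and property is at most

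$$Q=1/(\Theta\min_a p_a^2)$$

times the probability of that property for the stationary chain. Here $\ln Q\preceq1$.

Put $\zeta=\min(1,\delta/\lambda)$. We show that, for a sufficiently large fixed $K$, the following hold except with probability $O(n^{-10})$:

a. The diameter of $T$ is $\preceq\sqrt n$.

b. Every $v_j$ is at most $V_K$.

c. Along every path of $T$, $|\sum(y-y')|\preceq n^{1/4}\zeta$.

Assertions (a) and (b) follow from the comparison just made, using Lemma 2 and (12). For the root column, (12) applies directly.

For (c), let $\xi_m=(y-y')1_{\{v\le V_K\}}$ at step $m$. Since $c_{ij}\le\min(1,z_{ij}/\lambda)$, we have $|\xi_m|\le\zeta'$ for some $\zeta'\preceq\zeta$. Put $\chi(a)=E[\xi_1\mid X_0=a]$. Following the device of Lyons and Zheng [14], consider

$$A^+=\sum_{m=1}^\ell(\xi_m-\chi(X_{m-1})),\qquad A^-=\sum_{m=1}^\ell(-\xi_m-\chi(X_m)).$$

The first is a martingale sum in forward time, and the second in reverse time. Moreover,

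$$2\sum_{m=1}^\ell\xi_m=A^+-A^-+\chi(X_0)-\chi(X_\ell).$$

Azuma's inequality gives $\Pr(|\sum\xi_m|>\zeta'(1+x\sqrt\ell))\le4e^{-x^2/8}$. Take $x$ to be a power of $\ln n$ large enough to absorb $Q$, and sum over $\ell$. With (a) and (b), this proves (c).

When (a)–(c) hold, $r_{kj}$ is a path sum plus two terms of size $\preceq\zeta$. By (11), every term in (3) is then $\preceq n^{1/4}\zeta/(n\delta)$. There are at most $n^2$ terms. By Remark 1 and (a), the number belonging to nondegenerate pivots is $\preceq n^{3/2}$. Since

$$\int_0^1\frac\zeta\delta\,d\lambda\le\int_0^1\min(n,1/\lambda)\,d\lambda=1+\ln n,$$

we obtain $EN\preceq n^{5/4}$ and $EM\preceq n^{3/4}$.

**Lower bounds.** Restrict (3) to $1/2\le\lambda\le1$, and retain only the mark $v$. Call a step *good* if it ends in $R$ and has $0\le v\le V_2$. By (13), each step is good with conditional probability at least some $\alpha\succeq1$.

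A good step contains an arc whose $z$-value $x$ satisfies $\delta/C\le x\preceq\delta$. Given $x$, the density of its $c$-value is within constant factors of the uniform density on $[0,x/\lambda]$. Two independent copies of that value therefore differ by at least $\delta/C$ in mean. Symmetrization and Khintchine's inequality show that a cycle containing $s$ good steps satisfies

$$E[\,|r_{kj}|\mid z\,]\ge\delta\sqrt s/C. \tag{14}$$

Let $m=\lfloor\sqrt n/\ln^Kn\rfloor$, with $K$ large. Call a marked path *useful* if it has distinct rows, its length lies in $(2m,3m]$, its last step is good, and each of its first two blocks of $m$ steps contains at least $\alpha m/2$ good steps.

The probability of a repetition within $3m$ steps is $\preceq m^2/n$, and hence $o(\alpha)$. Each block condition fails with probability at most $e^{-\alpha m/8}$. For each permitted length and each start, the chain thus gives a useful path with probability at least $\alpha/2$.

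A useful path has $p(\gamma)\succeq m/n$, whereas $\max p_a\preceq1/n$. Apply the lower bound of Lemma 1 and sum over the $m$ lengths. For every $k\in R$, the expected number of useful paths of $T$ starting at $k$ is $\succeq m^2\succeq n$.

Each such path, with last edge $j$, gives a different nonbasic arc $(k,j)$. By (11) and (14), its term in (3) has conditional mean $\succeq\sqrt m/n$. Summing over $k\in R$ gives

$$EN\succeq n\cdot n\cdot\frac{\sqrt m}{n}\succeq n^{5/4}.$$

The last row of a useful path belongs to $R$. Given the marked tree, it equals $\rho$ with probability at least $1/(2en)$. In that case each good step $j$ of the second block gives a nondegenerate entering arc $(k,j)$, whose cycle contains the first block. There is only one path from $k$ to $\rho$, so no arc is counted twice. Hence

$$EM\succeq n\cdot n\cdot\frac1n\cdot m\cdot\frac{\sqrt m}{n}\succeq n^{3/4}.$$

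The upper and lower bounds together give the last theorem.

THEOREM 3. *Let the entries of $c$ and $c'$ be independent with a common density on $[0,1]$ that has bounded variation and a positive right limit at $0$, for example the uniform density. There is a constant $C$ such that, for all large $n$,*

$$\frac{n^{5/4}}{(\ln n)^{C}}\le EN\le n^{5/4}(\ln n)^C,\qquad \frac{n^{3/4}}{(\ln n)^{C}}\le EM\le n^{3/4}(\ln n)^C.$$

## IV. CONCLUDING REMARKS

The count $M$ does not depend on how degeneracy is resolved. Almost surely, $M+1$ is the number of assignments that minimize some positive combination of $c$ and $c'$. Under their respective assumptions, Theorems 2 and 3 therefore also give the expected number of extreme supported solutions of the assignment problem with two independent objectives.

At $n=100$, the leading terms of Theorem 2 put the degenerate share at about 93%. This resembles the figure quoted in [12], although those experiments used a different entering rule and different data. No error bound for a fixed $n$ is claimed here.

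The results concern expectations, continuous cost distributions and the parametric rule with an independent starting objective. The exact logarithmic factors in Theorem 3 are not determined. Nor does the argument cover the most negative reduced cost rule, since it depends on every intermediate basis being optimal for a matrix with independent entries.

## REFERENCES

1. M. AKGÜL, "A Genuinely Polynomial Primal Simplex Algorithm for the Assignment Problem," *Discrete Appl. Math.* **45,** 93–115 (1993).
2. R. S. BARR, F. GLOVER AND D. KLINGMAN, "The Alternating Basis Algorithm for Assignment Problems," *Math. Prog.* **13,** 1–13 (1977).
3. A. E. BLACK AND F. CRIADO, "Random Shadows of Fixed Polytopes," preprint (2024).
4. A. E. BLACK, S. KAFER AND L. SANITÀ, "Escaping Degeneracy by Following Shadow Edges," arXiv:2610.12130 (2026).
5. K. H. BORGWARDT, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, 1987.
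6. M. CAMARRI AND J. PITMAN, "Limit Distributions and Random Trees Derived from the Birthday Problem with Unequal Probabilities," *Electron. J. Probab.* **5,** no. 2 (2000).
7. S. CARACCIOLO, G. SICURO AND A. SPORTIELLO, "Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures," arXiv:2608.22308 (2026).
8. W. H. CUNNINGHAM, "A Network Simplex Method," *Math. Prog.* **11,** 105–116 (1976).
9. D. DADUSH AND N. HÄHNLE, "On the Shadow Simplex Method for Curved Polyhedra," *Discrete Comput. Geom.* **56,** 882–909 (2016).
10. "Exact Asymmetric TSP in Polynomial Expected Time," arXiv:2612.33861, Section 5 (2026).
11. S. GASS AND T. SAATY, "The Computational Algorithm for the Parametric Objective Function," *Naval Res. Log. Quart.* **2,** 39–45 (1955).
12. M. S. HUNG AND W. O. ROM, "Solving the Assignment Problem by Relaxation," *Opns. Res.* **28,** 969–982 (1980).
13. J. A. KELNER AND D. A. SPIELMAN, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," *Proc. 38th ACM Symp. Theory of Computing*, 51–60 (2006).
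14. T. J. LYONS AND W. ZHENG, "A Crossing Estimate for the Canonical Process on a Dirichlet Space and a Tightness Result," *Astérisque* **157–158,** 249–271 (1988).
15. G. MORDANT, "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123 (2026).
16. C. NAIR, B. PRABHAKAR AND M. SHARMA, "Proofs of the Parisi and Coppersmith–Sorkin Random Assignment Conjectures," *Random Structures Algorithms* **27,** 413–444 (2005).
17. D. A. SPIELMAN AND S.-H. TENG, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *J. Assoc. Comput. Mach.* **51,** 385–463 (2004).
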